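\documentclass[aps,prl,twocolumn]{revtex4-1}

\usepackage{amsmath,amssymb}
\DeclareMathOperator{\sinc}{sinc}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Harmonic bounds on rhythms from asynchronous renewal neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Independent neurons can produce a narrowband field oscillation. We ask which oscillations they cannot produce. Let $S$ be the spike-train power spectrum of a stationary population of independent cells. If each cell has Gaussian intervals, or is a one-dimensional integrate-and-fire neuron driven by white noise, we prove that $S(nf)\ge S(f)/n^2$ for every frequency $f$ and positive integer $n$, whatever the noise level and heterogeneity. The constant is optimal, and we determine, up to closure, all values that such spectra can take at any finite set of frequencies. For renewal neurons with arbitrary interval distributions, the second or the third harmonic can vanish, but not both: $S(f)\le 12\,S(2f)+9\,S(3f)$. In a stationary population of renewal neurons, a rhythm that violates this bound implies correlated firing.
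\end{abstract}

\maketitle

Rhythms in the local field potential (LFP) are usually read as evidence that neurons fire together, even when single cells fire irregularly \cite{brunel,wang}. Gliske \emph{et al.}\ \cite{gliske} showed that this inference can fail: independent quasi-periodic cells also produce a spectral peak, provided that their jitter and heterogeneity are moderate. They proposed this as an explanation for seizure rhythms recorded without spike synchrony \cite{truccolo}. This raises the converse question of which spectra are beyond the reach of an asynchronous population. The closest results we know concern particular models or limits. Exact spectra are available for several integrate-and-fire neurons \cite{vilela} and for noiseless heterogeneous populations \cite{klinshov}. For weak Gaussian phase noise the $n$th harmonic is known to be $n^2$ times broader than the fundamental, in oscillators \cite{demir} and in paracrystals \cite{hosemann}. General spectral bounds exist for Markov systems \cite{dechant}, but away from equilibrium they involve further quantities such as the entropy production.

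Here we derive bounds that involve the spectrum alone. They relate the power at any frequency to the power at its harmonics, for any number of cells and any level of noise or heterogeneity. We first treat a class containing the Gaussian cells of Ref.~\cite{gliske} and all one-dimensional white-noise integrate-and-fire neurons, where we find the complete set of pointwise constraints. We then allow arbitrary interval distributions. Throughout, activity is stationary, $f>0$, $\omega=2\pi f$, and $S(f)$ is the power spectral density of the pooled event train divided by the total event rate. Thus $S=1$ for Poisson firing, and $S$ is the stationary form of the signal-to-noise ratio of Ref.~\cite{gliske}.

Two simple cases suggest what to expect. First take heterogeneity without jitter: a continuum of periodic cells with independent uniform phases, in which a fraction $q(\mu)\,d\mu$ of all events comes from cells of period $\mu$. Each cell contributes $\mu^{-1}\sum_{k\ge1}\delta(f-k/\mu)$ per unit rate, so that \cite{klinshov}
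\begin{equation}
S(f)=\frac1f\sum_{k\ge1}q(k/f).
\label{eq:toy}
\end{equation}
Every period sampled at $f$ is also sampled at $nf$, and hence $S(nf)\ge S(f)/n$. Next take jitter without heterogeneity: identical cells with Gaussian intervals of mean $\mu$ and variance $\sigma^2$. Then $S(n/\mu)=\coth(\pi^2n^2\sigma^2/\mu^2)$, and the ratio of the $n$th harmonic to the first tends to $1/n^2$ as $\sigma\to0$. We will see that a version of Eq.~\eqref{eq:toy} survives in the presence of noise, and that weak jitter is the worst case for integrate-and-fire neurons.

Consider now independent renewal cells. A cell whose inter-event interval (IEI) $\tau$ has mean $1/r$ has spectral density $r\,s(f)$, where
\begin{equation}
s(f)=\frac{1-|\varphi(f)|^2}{|1-\varphi(f)|^2},\qquad \varphi(f)=\E\,e^{-i\omega\tau}.
\label{eq:renewal}
\end{equation}
We consider only frequencies at which $\varphi\ne1$. This excludes spectral lines, and is no restriction if $\tau$ has a density. As in Ref.~\cite{gliske}, we admit Gaussian intervals despite their negative tail. Spectra of independent cells add \cite{lindner}, so
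\begin{equation}
S(f)=\sum_j r_js_j(f)\Big/\sum_j r_j .
\label{eq:pop}
\end{equation}
A linear inequality obeyed by every cell is therefore obeyed by every population, and also by averages over randomly drawn cell parameters.

We call a cell \emph{diffusive} if $\varphi(f)=e^{-\psi(i\omega)}$ with
\begin{equation}
\psi(p)=bp-\frac{\sigma^2p^2}{2}+\int_{(0,\infty)}\frac{p}{p+\lambda}\,\rho(d\lambda).
\label{eq:class}
\end{equation}
Here $b$ is real, $\rho$ is a positive measure with $\int(1+\lambda)^{-1}\rho(d\lambda)<\infty$, and $\sigma$ and $\rho$ are not both zero. The case $\rho=0$ is the Gaussian model. The case $\sigma=0$, $b\ge0$ is known as the Bondesson class, and includes the gamma and inverse Gaussian laws \cite{ssv}. Kent proved that the time taken by a regular one-dimensional diffusion to pass from one point to another, if almost surely finite, has a law in this class \cite{kent}. Consequently every neuron
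\begin{equation}
dV=F(V)\,dt+\sqrt{2D(V)}\,dW_t
\label{eq:if}
\end{equation}
with smooth $F$ and $D>0$, fixed threshold and reset, and finite mean IEI is diffusive. This covers the perfect, leaky, quadratic and exponential integrate-and-fire models, whether mean-driven or noise-driven. An absolute refractory period only increases $b$.

For a diffusive cell $\Re\psi(i\omega)>0$. Writing $\psi(i\omega)=x+i\theta$, Eq.~\eqref{eq:renewal} becomes the Poisson kernel, with its classical expansion
\begin{equation*}
\frac{\sinh x}{\cosh x-\cos\theta}=\sum_{k\in\Z}\frac{2x}{x^2+(\theta-2\pi k)^2}.
\end{equation*}
Guided by Eq.~\eqref{eq:toy}, we label the terms by the period $c=k/f$ instead of by $k$:
\begin{equation}
s(f)=\!\!\sum_{c:\;cf\in\Z}\!\!L_c(f),\quad
L_c(f)=\Re\frac{2}{\psi(i\omega)-ic\omega}.
\label{eq:decomp}
\end{equation}
To see how a term depends on frequency at fixed real $c$, note that for $\Im p>0$,
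\begin{equation*}
\Im\frac{\psi(p)}{p}=-\Im p\left[\frac{\sigma^2}{2}+\int\frac{\rho(d\lambda)}{|p+\lambda|^2}\right]<0 .
\end{equation*}
The function $G_c(p)=[\psi(p)/p-c]^{-1}$ is therefore analytic in the upper half-plane with positive imaginary part, and $L_c(f)=2\Im G_c(i\omega)/\omega$. By Herglotz's theorem, a nonnegative harmonic function on the half-plane is a nonnegative multiple of $\Im p$ plus the Poisson integral of a positive measure on the real line \cite{axler}. Evaluating this representation at $p=i\omega$ gives
\begin{equation}
L_c(f)=\beta_c+\int_{\mathbb R}\frac{\eta_c(d\lambda)}{\lambda^2+\omega^2},\qquad \beta_c\ge0,\quad\eta_c\ge0 .
\label{eq:lorentz}
\end{equation}
In particular $L_c\ge0$, and $f^2L_c(f)$ is nondecreasing in $f$. Every $c$ that appears in Eq.~\eqref{eq:decomp} at $f$ also appears at $nf$, so $s(nf)\ge s(f)/n^2$. We conclude that \emph{every population of independent diffusive cells satisfies}
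\begin{equation}
S(nf)\ \ge\ \frac{S(f)}{n^2}\qquad(f>0,\ n=1,2,\dots).
\label{eq:main}
\end{equation}
In an equilibrium Markov system the whole spectrum has the form of Eq.~\eqref{eq:lorentz}, so it has no peaks (cf.\ Ref.~\cite{dechant}) and $f^2S(f)$ is nondecreasing. A spiking population can have arbitrarily sharp peaks, but by Eq.~\eqref{eq:main} this monotonicity persists along integer multiples.

The same decomposition gives all other pointwise constraints. Fix distinct frequencies $f_1,\dots,f_J$. Let $\mathcal K\subset\mathbb R^J$ be the closed convex cone generated by the vectors $v_{c,\lambda}$, for $c>0$ and $\lambda\ge0$, with components
\begin{equation}
(v_{c,\lambda})_j=\begin{cases}(\lambda^2+\omega_j^2)^{-1},& cf_j\in\Z,\\ 0,&\text{otherwise.}\end{cases}
\label{eq:gen}
\end{equation}
Each generator is a harmonic comb under a Lorentzian envelope. By Eqs.~\eqref{eq:pop}, \eqref{eq:decomp} and \eqref{eq:lorentz}, the vector $(S(f_j))_j$ of a diffusive population lies in $\mathcal K$. Indeed, the signs of $c$ and $\lambda$ are immaterial, and the term $\beta_c$ is a multiple of $\lim_{\lambda\to\infty}\lambda^2v_{c,\lambda}$. For the term $c=0$, which is present at every $f_j$, split the frequencies into commensurability classes. A common period $c>0$ of one class selects exactly that class, so this term also lies in $\mathcal K$.

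Conversely, take a Gaussian cell with mean $\mu=c+\epsilon\lambda$ and variance $\sigma^2=2\epsilon$. One may equally take the perfect integrate-and-fire neuron with these moments, for which $\psi(p)=(\mu^2/\sigma^2)(\sqrt{1+2\sigma^2p/\mu}-1)$. In both cases
\begin{equation*}
\psi(i\omega)=ic\omega+\epsilon(\omega^2+i\lambda\omega)+O(\epsilon^2).
\end{equation*}
As $\epsilon\to0$, Eq.~\eqref{eq:renewal} gives $\epsilon s(f)\to2/(\lambda^2+\omega^2)$ if $cf\in\Z$, and $s(f)\to0$ otherwise. To approach a finite sum $\sum_l\alpha_lv_{c_l,\lambda_l}$ with $\alpha_l\ge0$, let cells of type $(c_l,\lambda_l)$ supply a fraction $\epsilon\alpha_l/2$ of all events. Let the remaining events come from a type with $cf_j\notin\Z$ for every $j$. These fractions can be matched to any accuracy by choosing the numbers of cells. Hence \emph{the closure of the set of vectors $(S(f_1),\dots,S(f_J))$ produced by finite populations of independent diffusive cells is exactly $\mathcal K$.} Gaussian cells alone, or perfect integrate-and-fire neurons alone, give the same closure.

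The generator with $c=1/f$ and $\lambda=0$ shows that the constant in Eq.~\eqref{eq:main} is optimal for every $n$. Adding the generator with $c=1/(nf)$ shows that, apart from nonnegativity, Eq.~\eqref{eq:main} is the only constraint on the pair $S(f),S(nf)$. For two frequencies neither of which is an integer multiple of the other, the choices $c=1/f_1$ and $c=1/f_2$ show that $\mathcal K$ is the whole quadrant.

Heterogeneity and jitter can be viewed as the slow and fast limits of a fluctuating firing frequency, and Eq.~\eqref{eq:main} also holds for a non-renewal model of the intermediate case. Let a cell fire whenever $\Theta(t)=\Theta_0+\int_0^t\nu(X_{t'})\,dt'$ crosses an integer. Here $X$ is a stationary irreducible finite Markov chain obeying detailed balance, $\nu>0$ is not constant, and $\Theta_0$ is independent of $X$ and uniform on $[0,1]$. The generator of $X$ is $-A$, where $A\ge0$ is self-adjoint in the stationary inner product $(\cdot,\cdot)$ and annihilates only constants. The event train is $\nu(X_t)\sum_ke^{2\pi ik\Theta(t)}$, and averaging over $\Theta_0$ makes its terms uncorrelated. As in Kubo's theory of line shapes \cite{kubo}, the $k$th term has autocorrelation $(\nu,e^{-t(A-2\pi ik\nu)}\nu)$ for $t\ge0$. Its spectrum is thus
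\begin{equation*}
2\Re\big(\nu,[A+i\omega-2\pi ik\nu]^{-1}\nu\big)=2\Im G_c(i\omega)/\omega,
\end{equation*}
where now $G_c(p)=(\nu,u)$, $u=[A/p+1-c\nu]^{-1}\nu$, and again $c=k/f$. The inverse exists for $\Im p>0$: taking imaginary parts, a nonzero null vector $u_0$ would have $(u_0,Au_0)=0$, so it would be constant, forcing $c\nu\equiv1$. Finally, $\Im G_c(p)=(u,Au)\Im p/|p|^2\ge0$. Equations~\eqref{eq:lorentz} and \eqref{eq:main} follow as before.

We now return to renewal cells and drop every assumption on the shape of the IEI distribution. Fix $f$, put $z=e^{-i\omega\tau}$, and write $\varphi_n=\E z^n$ and $s_n=s(nf)$. Any distribution of $z$ on the unit circle can occur, and Eq.~\eqref{eq:main} can fail completely. If $\tau$ takes two values that differ by $1/(2f)$, then $z^2$ is constant and $s_2=0<s_1$. A difference of $1/(3f)$ removes the third harmonic in the same way. We show that the two cannot be removed together.

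We may assume $a=1-|\varphi_1|^2>0$, since otherwise $s_1=0$. Let $z'$ be an independent copy of $z$. Since $\E|z^n-z'^n|^2=2(1-|\varphi_n|^2)$, the formula
\begin{equation*}
\av{Z}=\frac{1}{2a}\,\E\big[\,|z-z'|^2Z\,\big]
\end{equation*}
defines a probability average. (The same weight appears in Heine's formula for orthogonal polynomials \cite{simon}.) Let $h_j=\sum_{l=0}^jz^l(z')^{j-l}$ and $h_{-1}=0$, so that $(z-z')h_{j-1}=z^j-z'^j$. Using $|z|=|z'|=1$ and independence,
\begin{align*}
a\av{|h_{n-1}|^2}&=1-|\varphi_n|^2,\\
a\av{h_j}&=\varphi_j-\bar\varphi_1\varphi_{j+1},\\
a\av{zz'h_{j-1}}&=\varphi_1\varphi_j-\varphi_{j+1}.
\end{align*}
With $w=1-\varphi_1$ we have $w+\bar w\varphi_1=a$, so the last two lines combine to give
\begin{equation*}
w\av{h_j}+\bar w\av{zz'h_{j-1}}=\varphi_j-\varphi_{j+1}.
\end{equation*}
The sum over $0\le j<n$ telescopes to $1-\varphi_n$. Substituting in Eq.~\eqref{eq:renewal}, we obtain the exact relation
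\begin{equation}
\frac{s_n}{s_1}=\frac{\av{|h_{n-1}|^2}}{|\av{H_n}|^2},\quad
H_n=\sum_{j=0}^{n-1}\Big(h_j+\frac{\bar w}{w}zz'h_{j-1}\Big).
\label{eq:ratio}
\end{equation}

Equation~\eqref{eq:ratio} decides which harmonics can be missing. Since $|h_j|\le j+1$, we have $|H_n|\le n^2$. Moreover $h_{n-1}$ vanishes only when $z/z'$ is an $n$th root of unity other than $1$. If a finite set $\mathcal N$ of positive integers has greatest common divisor $1$, the continuous function $\sum_{n\in\mathcal N}|h_{n-1}|^2$ therefore has a minimum $c_{\mathcal N}>0$, and $\sum_{n\in\mathcal N}n^4s_n\ge c_{\mathcal N}s_1$. If the greatest common divisor is $d>1$, two generic IEI values differing by $1/(df)$ give $s_n=0$ on $\mathcal N$ with $s_1>0$. Thus \emph{for independent renewal cells, the power at the harmonics in $\mathcal N$ bounds $S(f)$ if and only if $\gcd\mathcal N=1$.}

For $\mathcal N=\{2,3\}$ we can come close to the best constants. Let $y=|z+z'|^2$, and choose $g$ with $g^2=zz'$ and $h_1=\sqrt y\,g$. Then $h_2=(y-1)g^2$. Put $\xi^2=\av{y}$ with $\xi\ge0$. Since $|H_2|\le2+\sqrt y$ and $\av{\sqrt y}\le\xi$,
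\begin{equation}
\frac{s_2}{s_1}\ge\frac{\xi^2}{(2+\xi)^2}.
\label{eq:second}
\end{equation}
Next, $|H_3|\le m+M$, where $m=|1+h_1|$ and $M=|1+h_1+h_2|$. In terms of $C=\Re g$,
\begin{align*}
m^2&=1+y+2\sqrt y\,C,\\
M^2&=4-3y+y^2+2y\sqrt y\,C-4(1-y)C^2 .
\end{align*}
For $y\le\frac12$, maximizing over all real $C$ gives
\begin{align*}
|H_3|^2&\le3m^2+\tfrac32M^2\\
&=9-\tfrac32y(1-y)+3(2+y)\sqrt y\,C-6(1-y)C^2\\
&\le9+y^2\left[\frac32+\frac{3(8+y)}{8(1-y)}\right]\le9+8y^2 .
\end{align*}
For $y\ge\frac12$, we use $2\sqrt y\,C\le y+C^2$ and $0\le C^2\le1$:
\begin{align*}
|H_3|^2&\le2m^2+2M^2\\
&\le10-2y+4y^2+(10y-6)C^2\\
&\le\max\{9+4y^2,\ 4(1+y)^2\}\le9+8y^2 .
\end{align*}
Equation~\eqref{eq:ratio} now gives
\begin{equation}
\frac{s_3}{s_1}\ge\frac{1-2\xi^2+\av{y^2}}{9+8\av{y^2}}\ge\frac{(1-\xi^2)^2}{9+8\xi^4},
\label{eq:third}
\end{equation}
because the middle expression increases with $\av{y^2}$, and $\av{y^2}\ge\xi^4$. Combining Eqs.~\eqref{eq:second} and \eqref{eq:third},
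\begin{equation*}
\frac{12s_2+9s_3}{s_1}\ge1+\frac{\xi^2\,Q(\xi)}{(2+\xi)^2(9+8\xi^4)},
\end{equation*}
where
\begin{align*}
Q(\xi)&=97\xi^4+4\xi^3-14\xi^2-72\xi+36\\
&=\xi^4+\tfrac{32}{3}(3\xi^2-1)^2+\xi(2\xi-1)^2\\
&\quad+\big(54\xi^2-73\xi+\tfrac{76}{3}\big).
\end{align*}
The last bracket has discriminant $-143$, so $Q>0$ for $\xi\ge0$. We conclude that \emph{every population of independent renewal cells satisfies}
\begin{equation}
S(f)\ \le\ 12\,S(2f)+9\,S(3f).
\label{eq:general}
\end{equation}
In particular, the larger of $S(2f)$ and $S(3f)$ is at least $S(f)/21$.

Two examples show that there is little room for improvement. First let $z=\pm e^{i\theta}$ with probabilities $(1\pm x)/2$, for small $\theta>0$. Then $s_2=0$ and $s_1/s_3=|1-xe^{3i\theta}|^2/|1-xe^{i\theta}|^2$, which tends to $9$ as $x\to1$ and then $\theta\to0$. The coefficient $9$ is therefore optimal. Second, let $z=e^{\pm i\alpha}$ with equal probabilities and $\cos\alpha=3/8$. Then $(s_1,s_2,s_3)=(\frac{11}{5},\frac{9}{55},\frac{11}{245})$, so that $s_1=\frac{4840}{441}s_2+9s_3$. With $9$ held fixed, the best coefficient of $S(2f)$ thus lies between $10.97$ and $12$; we have not determined it exactly. Mixing the two cell types so that $S(2f)=S(3f)$ shows that $21$ cannot be replaced by $19.97$.

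The third harmonic is not needed if each cell has a unimodal IEI density. The difference of two independent intervals is then symmetric and unimodal \cite{hodges}, so by Khinchine's theorem it is a mixture of uniform laws on symmetric intervals \cite{dj}. Hence $1-|\varphi_n|^2$ is the average of $1-\sinc nx$ over a distribution of $x\ge0$ that does not depend on $n$, where $\sinc x=(\sin x)/x$. Now
\begin{align*}
&3(1-\sinc2x)-2(1-\sinc x)\\
&\qquad=1-\frac{(3\cos x-2)\sin x}{x}\ \ge\ 0 .
\end{align*}
Indeed, the numerator is at most $\sin x\le x$ on $[0,\pi]$, and at most $\min\{5(x-\pi),\frac72\}\le x$ beyond $\pi$. It follows that $\xi^2=(1-|\varphi_2|^2)/a\ge\frac23$. By Eq.~\eqref{eq:second}, \emph{independent renewal cells with unimodal intervals satisfy}
\begin{equation}
S(f)\le(1+\sqrt6)^2\,S(2f)\le12\,S(2f).
\label{eq:unimodal}
\end{equation}

An electrode records the event trains only after convolution with voltage waveforms. If cell $j$ has a waveform with Fourier transform $W_j$, including any filtering by tissue and electronics, the LFP spectrum is $P(f)=\sum_jr_j|W_j(f)|^2s_j(f)$. The waveforms need not be identical or fully known. If $|W_j(nf)|^2\ge\kappa_n|W_j(f)|^2$ for every $j$, with $\kappa_n>0$, then Eqs.~\eqref{eq:main}, \eqref{eq:general} and \eqref{eq:unimodal} hold term by term with $P(f)$ in place of $S(f)$ and $P(nf)/\kappa_n$ in place of $S(nf)$. A biexponential postsynaptic potential has $|W|^2\propto[(1+\omega^2\tau_1^2)(1+\omega^2\tau_2^2)]^{-1}$, so $\kappa_n=n^{-4}$ is valid for all time constants. For independent diffusive cells with such waveforms,
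\begin{equation}
P(2f)\ge P(f)/64 .
\label{eq:lfp}
\end{equation}
An independent background proportional to $f^{-\chi}$ with $\chi\le6$ obeys Eq.~\eqref{eq:lfp} by itself, so it need not be subtracted.

The inequalities also survive finite spectral resolution. When they hold at every frequency, they hold for $\int\Gamma(x)S(xf)\,dx$ with any kernel $\Gamma\ge0$. This is the form of the expected power of the centered event train in a wavelet analysis, or in any periodogram whose window lasts a fixed number of cycles.

Synchronous activity violates the bounds readily. As a caricature of sparse synchrony \cite{brunel}, let $N$ conditionally independent Poisson cells share the rate $r[1+\delta\cos(\omega_0t+\theta_t)]$, where the phase $\theta_t$ diffuses with coherence time $1/\gamma$. The spectrum of the shared rate adds to the Poisson floor, giving
\begin{equation*}
S(f)=1+\frac{Nr\delta^2}{2}\sum_{\pm}\frac{\gamma}{\gamma^2+(\omega\pm\omega_0)^2}.
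\end{equation*}
Take $N=500$, $r=10$~Hz, $f_0=200$~Hz and $1/\gamma=20$~ms. A modulation depth $\delta=0.3$ gives $S(f_0)\approx5.5$ and $S(2f_0)\approx1.01$, which violates Eq.~\eqref{eq:main}. At $\delta=0.7$ the left and right sides of Eq.~\eqref{eq:general} are about $25.5$ and $21.6$. No population of independent renewal cells has that spectrum.

The resulting test has three limitations. It is one-sided, since synchronous cells can also produce strong harmonics. It bounds the power at $nf$ without requiring a visible peak there, so against a Poisson floor Eq.~\eqref{eq:main} rejects only peaks with $S>4$. And some assumption on single cells is unavoidable: independent cells, each firing like the whole population of the last example, would reproduce its spectrum. Our results do not cover general non-renewal firing, such as that produced by adaptation. The single-cell assumptions can, however, be examined in recordings of one unit at a time.

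These results give three predictions for stationary asynchronous rhythms. First, if the cells are diffusive, the power at the second harmonic is at least one quarter of that at the fundamental after waveform correction (about 6~dB down), and at least $1/64$ of it in an LFP made of biexponential synaptic potentials. Second, for renewal cells the factor $4$ can be replaced by $12$ if the intervals are unimodal, and by $21$ for arbitrary intervals if the stronger of the second and third harmonics is used. Third, for diffusive cells a pointwise comparison of two frequencies is informative only if one is a harmonic of the other. The asynchronous account of seizure rhythms in Ref.~\cite{gliske} can therefore be tested on the field recording itself, by measuring the power one octave above the peak.

\begin{thebibliography}{99}

\bibitem{brunel} N. Brunel and V. Hakim, Neural Comput. \textbf{11}, 1621 (1999).

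\bibitem{wang} X.-J. Wang, Physiol. Rev. \textbf{90}, 1195 (2010).

\bibitem{gliske} S. V. Gliske, E. Lim, K. A. Holman, W. C. Stacey, and C. G. Fink, \emph{Narrowband oscillations from asynchronous neural activity}, arXiv preprint (2015); see also S. V. Gliske \emph{et al.}, Int. J. Neural Syst. \textbf{27}, 1650049 (2017).

\bibitem{truccolo} W. Truccolo \emph{et al.}, J. Neurosci. \textbf{34}, 9927 (2014).

\bibitem{vilela} R. D. Vilela and B. Lindner, Phys. Rev. E \textbf{80}, 031909 (2009).

\bibitem{klinshov} V. V. Klinshov and S. Yu. Kirillov, Phys. Rev. E \textbf{106}, L062302 (2022); S. Yu. Kirillov, O. A. Goryunov, J. Zhu, and V. V. Klinshov, arXiv:2605.16982, Eq.~(10).

\bibitem{demir} A. Demir, A. Mehrotra, and J. Roychowdhury, IEEE Trans. Circuits Syst. I \textbf{47}, 655 (2000).

\bibitem{hosemann} R. Hosemann and S. N. Bagchi, \emph{Direct Analysis of Diffraction by Matter} (North-Holland, Amsterdam, 1962).

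\bibitem{dechant} A. Dechant, arXiv:2306.00417.

\bibitem{lindner} B. Lindner, Phys. Rev. E \textbf{73}, 022901 (2006).

\bibitem{ssv} R. L. Schilling, R. Song, and Z. Vondra\v{c}ek, \emph{Bernstein Functions}, 2nd ed. (De Gruyter, Berlin, 2012), Chaps.~6 and 9.

\bibitem{kent} J. T. Kent, Ann. Probab. \textbf{10}, 207 (1982).

\bibitem{axler} S. Axler, P. Bourdon, and W. Ramey, \emph{Harmonic Function Theory}, 2nd ed. (Springer, New York, 2001), Chap.~7.

\bibitem{kubo} R. Kubo, J. Phys. Soc. Jpn. \textbf{9}, 935 (1954).

\bibitem{simon} B. Simon, \emph{Orthogonal Polynomials on the Unit Circle, Part 1} (American Mathematical Society, Providence, 2005).

\bibitem{hodges} J. L. Hodges and E. L. Lehmann, Ann. Math. Statist. \textbf{25}, 787 (1954).

\bibitem{dj} S. Dharmadhikari and K. Joag-Dev, \emph{Unimodality, Convexity, and Applications} (Academic Press, Boston, 1988), Chap.~1.

\end{thebibliography}

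\end{document}
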